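\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\MM{\mathcal{M}}
\def\YY{\mathcal{Y}}
\def\TT{\mathcal{T}}
\def\X{\mathbf{X}}
\def\y{\mathbf{y}}
\def\gam{\boldsymbol{\gamma}}
\def\BF{\textsf{BF}}
\def\N{\textsf{N}}
\DeclareMathOperator{\sech}{sech}

\title{Exact $g$-Priors in Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the normal linear model, the criterion that singles out Zellner's $g$-prior
is null predictive matching: a model with as many coefficients as observations
should have Bayes factor one against the null model. We work out what this
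criterion demands in generalized linear models. With known dispersion, no prior
outside the null model meets it once the response ranges over an interval or at
least three consecutive integers. With unknown dispersion, we show that priors
that are exchangeable and consistent under deletion of an observation meet it if
and only if they are mixtures of \emph{exact $g$-priors}, which are found by
inverting a Laplace transform. For the variance function $\mu^r$, nontrivial
exact $g$-priors exist if and only if $r=0$ or $2\le r\le3$, and they are unique.
They also exist for negative binomial models and for over-dispersed Poisson and
binomial models. In one-way layouts with a point null, the construction for the
latter makes the test-based Bayes factor exact, up to a data-free constant. For
binary responses with additive exchangeable effects and an adjustment covariate,
matching forces the bridge distribution of the link, which exists for all $g$
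exactly when the link is self-decomposable. In logistic regression with a flat
prior on the intercept and three or more predictors, no mixture of normal
$g$-priors is matched, even up to a constant. We give an explicit prior for
logistic regression that is proper, invariant and exactly matched, and is
consistent under the usual fixed-dimension conditions.
\end{abstract}

\section{Introduction}

The effect of a prior on a Bayes factor does not wear off as data accumulate, so
default priors for variable selection need a justification. For a normal linear
model $\MM$ with intercept $\alpha$ and centered design matrix $\X^c_\MM$ of rank
$p_\MM$, the standard default is the prior of \citet{Zellner},
\begin{equation}\label{eq:zellner}
p(\alpha,\sigma^2)\propto1/\sigma^2,\qquad
\boldsymbol\beta_\MM\mid\sigma^2,g\sim
\N\big(\mathbf 0,\ g\sigma^2(\X_\MM^{cT}\X^c_\MM)^{-1}\big),
\end{equation}
usually with a further prior on $g$ \citep{Liang}. \citet{Bayarri} supported this
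choice with a list of desiderata. Many priors satisfy their consistency
requirements. The criterion that selects the covariance matrix in
\eqref{eq:zellner} is \emph{null predictive matching}, an idea that goes back to
\citet{Jeffreys}: when $n=p_\MM+1$, the Bayes factor of $\MM$ against the null
model should equal one for all data. Zellner's prior has this property because
\begin{equation}\label{eq:conv}
\int \N(\mu,\sigma^2)\,\N(d\mu;\mu_0,g\sigma^2)=\N\big(\mu_0,(1+g)\sigma^2\big),
\end{equation}
so that a saturated model reproduces the null model with a larger variance.

Generalized linear models (GLMs) have many competing versions of the $g$-prior
\citep{Copas,SBH,Held,FNP,LC}. \citet{LC} unified the mixing distributions in use
and asked whether the desiderata can determine a prior for GLMs. They established
the invariance and consistency properties of their family. For non-normal
responses, however, they treat predictive matching only at $n=1$, through a large
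sample approximation. The null matching results of \citet{FNP} are also for
samples of size one. A single observation involves no contrast between units, so
matching at $n=1$ says little about the prior on the coefficients.

We study the criterion at $n=p_\MM+1$, for models of every dimension and without
approximation. There are three cases.
\begin{enumerate}
\item \emph{Known dispersion.} If the response ranges over an interval or at least
three consecutive integers, only priors concentrated on the null model are matched
(Theorem \ref{th:known}). This includes Poisson regression and binomial regression
with two or more trials.

\item \emph{Unknown dispersion.} Among priors that are exchangeable and consistent
under deletion of an observation, the matched ones are the mixtures of solutions
to the analogue of \eqref{eq:conv} (Theorem \ref{th:main}). For continuous and
negative binomial responses, this determines the prior on saturated models up to
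the distribution of $g$. We find all solutions for power variance functions
(Theorem \ref{th:power}) and construct solutions for the over-dispersed families
considered by Li and Clyde (Theorem \ref{th:double}).

\item \emph{Binary responses.} With the logit link and a flat prior on the
intercept, every mixture of normal $g$-priors fails (Theorem \ref{th:normal}).
For additive exchangeable effects and a null model that contains a covariate,
matching dictates a replacement (Theorem \ref{th:link}). For logistic regression
we extend this replacement to all designs (Theorem \ref{th:logit}).
\end{enumerate}

Several ingredients are due to others. Theorem \ref{th:main} rests on
de~Finetti's theorem, and in the normal case it is close to Schoenberg's
characterization of scale mixtures; see \citet{Kingman}. The solution for gamma
responses is the classical beta--gamma identity. The distributions that arise for
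binary responses were introduced as random effect distributions by \citet{WL},
with the positive stable case going back to \citet{Hougaard}. What is new is that
the criterion forces them as priors. Existence for $2<r\le3$ uses the proof of
Bondesson's conjecture by \citet{BS}.

Section \ref{sec:matching} defines matching and exact $g$-priors. Section
\ref{sec:mixtures} gives the characterization and its special cases. Binary
responses are treated in Sections \ref{sec:binary} and \ref{sec:desiderata}, and
Section \ref{sec:conclusion} lists what remains open. All proofs are in the
Appendix.

\section{Predictive Matching in Generalized Linear Models}\label{sec:matching}

Let the responses be independent, with distributions $P_{\theta,\lambda}$ that have
densities
\begin{equation}\label{eq:family}
f(y\mid\theta,\lambda)=c_\lambda(y)\exp\{\theta y-K_\lambda(\theta)\},
\qquad \theta\in\Theta_\lambda,
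\end{equation}
with respect to a fixed $\sigma$-finite measure on $\YY\subset\R$. Here
$c_\lambda>0$, $\Theta_\lambda$ is an open interval, and $\lambda>0$ is the
reciprocal of the dispersion. We absorb $\lambda$ into the natural parameter
$\theta$. When $\lambda$ is unknown, we assume that the set $\TT$ of pairs
$(\theta,\lambda)$ is open, and that $(\theta,\lambda)\mapsto P_{\theta,\lambda}$
is one-to-one and weakly continuous.

A model with $n=p_\MM+1$ is saturated. Whatever the design and the link, a prior for
it amounts to a measure $\Pi_n$ on $(\lambda,\theta_1,\dots,\theta_n)$. The null
model has a common parameter $(\theta_0,\lambda_0)$ with prior $\pi_0$. Both priors
may be improper, but they may not depend on the responses. The marginal likelihoods
are
\[
m(\y)=\int\prod_{i=1}^nf(y_i\mid\theta_i,\lambda)\,d\Pi_n,\qquad
m_0(\y)=\int\prod_{i=1}^nf(y_i\mid\theta_0,\lambda_0)\,d\pi_0,
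\]
and the Bayes factor is $\BF=m/m_0$. We call $\Pi_n$ \emph{matched} if $m=m_0$
almost everywhere.

\subsection{Known Dispersion}

Mixing over the natural parameter produces over-dispersion \citep{Shaked}, which a
null model with known $\lambda$ cannot imitate. Two observations are enough to
show this.

\begin{theorem}\label{th:known}
Let $\lambda$ be known, and let $\YY$ be an open interval with Lebesgue measure or a
set of at least three consecutive integers. Fix $n\ge2$. Suppose that $m_0$ is
finite in a neighborhood in $\YY^n$ of some sample $(y,\dots,y)$, where $y$ is not
an end point of $\YY$. If $\BF$ equals a finite constant almost everywhere on
$\{m_0<\infty\}$, then $\Pi_n$ is concentrated on the null model
$\theta_1=\dots=\theta_n$.
\end{theorem}

See Appendix \ref{pf:known}. The condition on $m_0$ holds for Poisson and binomial
responses when the canonical intercept has a flat or a proper prior. In these
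models, therefore, no choice of covariance matrix, tail behavior or mixing
distribution achieves matching.

\subsection{Exact $g$-Priors}

When $\lambda$ is unknown, the null model may be able to absorb the extra
variation.

\begin{definition}
Let $g>-1$ and $\lambda=(1+g)\lambda_0$. A probability distribution $G$ on
$\Theta_\lambda$ is an \emph{exact $g$-prior} at $(\theta_0,\lambda_0)$ if
\begin{equation}\label{eq:exact}
\int P_{\theta,\lambda}\,G(d\theta)=P_{\theta_0,\lambda_0}.
\end{equation}
\end{definition}

The point mass at $\theta_0$ is a trivial solution for $g=0$. Negative $g$ is
allowed so that nothing is excluded by definition, but it does not occur in any
family below.

\begin{proposition}\label{pr:laplace}
An exact $g$-prior at $(\theta_0,\lambda_0)$ exists if and only if
\begin{equation}\label{eq:R}
R(y):=\frac{c_{\lambda_0}(y)}{c_\lambda(y)}=\int e^{sy}H(ds)
\quad\text{for almost all }y\in\YY,
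\end{equation}
for some positive measure $H$ on $\Theta_\lambda-\theta_0$. The prior is then the
distribution of $\theta_0+s$ under
$\exp\{K_\lambda(\theta_0+s)-K_{\lambda_0}(\theta_0)\}H(ds)$. It is unique if the
response has a positive Lebesgue density on some interval.
\end{proposition}

This is also proved in Appendix \ref{pf:known}.

\section{Mixtures of Exact $g$-Priors}\label{sec:mixtures}

\subsection{Matching Determines the Prior}

Whenever the required exact $g$-priors $G$ exist, the hierarchy
\begin{equation}\label{eq:hier}
(\theta_0,\lambda_0)\sim\pi_0,\qquad g\sim\pi(dg\mid\theta_0,\lambda_0),\qquad
\lambda=(1+g)\lambda_0,\qquad\theta_i\stackrel{\rm iid}{\sim}G
\end{equation}
is matched for every proper mixing distribution $\pi$. A converse cannot hold at a
single $n$. Even in the normal model with the reference prior on
$(\alpha,\sigma^2)$, every spherically symmetric prior on the centered and
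standardized means is matched. Some relation between sample sizes is needed.

We call a sequence $(\Pi_n)$ \emph{coherent} if each $\Pi_n$ is symmetric in
$\theta_1,\dots,\theta_n$ and is the marginal of $\Pi_{n+1}$. The second condition
says that adding a unit with a free parameter of its own leaves the prior for the
other units unchanged. Zellner's prior is coherent for fixed $g$, and for any
mixing distribution that does not depend on $n$ or on the model.

\begin{theorem}\label{th:main}
Let $\lambda$ be unknown.
\begin{enumerate}
\item[(a)] Suppose that $m_0$ is finite almost everywhere for some sample size $k$.
A sequence $(\Pi_n)$ is coherent, and matched for all $n\ge k$, if and only if it
has the following form. The $\theta_i$ are independent draws from a random
distribution $G$, almost every pair $(\lambda,G)$ satisfies \eqref{eq:exact} for
some $(\theta_0,\lambda_0)$, and $(\theta_0,\lambda_0)$ has distribution $\pi_0$.
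If exact $g$-priors are unique, these are precisely the priors \eqref{eq:hier}.

\item[(b)] Let $\pi_0$ and the $\Pi_n$ be proper, but not necessarily coherent or
matched. Suppose only that $\BF$ is bounded in probability under $m$ as
$n\to\infty$. Consider the empirical distribution of
$(\theta_1,\lambda),\dots,(\theta_n,\lambda)$ as a random probability measure on
$\TT$. Each of its subsequential limits in distribution is almost surely of the
form $G\times\delta_\lambda$, with $(\lambda,G)$ satisfying \eqref{eq:exact} for
some $(\theta_0,\lambda_0)$.
\end{enumerate}
\end{theorem}

Appendix \ref{pf:main} contains the proof. Part (a) assumes no parametric form for
the prior: the hyperparameter $g$ comes out of the criterion. Part (b) shows that
the conclusion is stable. If a prior merely avoids unbounded evidence from
saturated samples, then in high dimensions its effects must either follow an exact
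$g$-prior or escape to the boundary of the parameter space.

\subsection{Special Cases}

The Tweedie families have mean $\mu$ and variance $\mu^r/\lambda$. They exist for
$r\le0$ and $r\ge1$ \citep{Jorgensen}, and include the normal ($r=0$), gamma ($r=2$)
and inverse Gaussian ($r=3$) families. For $r=1$ the support is a lattice that
determines $\lambda$. Equation \eqref{eq:exact} then forces $g=0$, and $G$ is a
point mass by Theorem \ref{th:known}. The other cases are as follows.

\begin{theorem}\label{th:power}
Fix any null mean $\mu_0$ and any $\lambda_0>0$.
\begin{enumerate}
\item[(a)] For $r=0$ and $g>0$, the unique exact $g$-prior is
$\mu\sim\N(\mu_0,g/\lambda)$.
\item[(b)] For $r=2$ and $g>0$, the unique exact $g$-prior is
\begin{equation}\label{eq:beta}
\mu=(1+g)\mu_0B,\qquad
B\sim{\rm Beta}\Big(\frac{\lambda}{1+g},\ \frac{g\lambda}{1+g}\Big).
\end{equation}
The same holds for the negative binomial family with variance
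$\mu+\mu^2/\lambda$.
\item[(c)] For $2<r\le3$ and $g>0$, there is a unique exact $g$-prior. It has an
atom.
\item[(d)] For $r<0$, $1<r<2$ and $r>3$, there is no exact $g$-prior for any $g>0$.
\end{enumerate}
None of these families has an exact $g$-prior with $g<0$.
\end{theorem}

The proof is in Appendix \ref{pf:power}. Combining it with Theorem \ref{th:main}(a)
settles the existence question for these families.

\begin{corollary}
Consider a Tweedie family with $r\ne1$ and unknown dispersion, and let $\pi_0$ be as
in Theorem \ref{th:main}(a). A coherent matched prior that is not concentrated on
the null model exists if and only if $r=0$ or $2\le r\le3$. One that gives the null
model measure zero for $n\ge2$ exists if and only if $r=0$ or $r=2$.
\end{corollary}

Gamma regression with the log link is thus a close counterpart of the normal model.
Take $\pi_0(d\mu_0,d\lambda_0)=d\mu_0\,d\lambda_0/(\mu_0\lambda_0)$, and let $g$ be
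independent of $(\mu_0,\lambda_0)$. Under \eqref{eq:hier}, the saturated model again
has a flat prior on the intercept and the prior $d\lambda/\lambda$, as in
\eqref{eq:zellner}. Its effects, however, must be log-beta instead of normal. Table
\ref{tb:cases} collects these results and those that follow.

\begin{table}[ht]
\centering\small
\caption{Matched priors for saturated models. In the binary rows, $s=\sqrt{1+g}$.}
\label{tb:cases}
\begin{tabular}{|l|l|l|}
\hline
Response & Nontrivial solution & Distribution of the effects\\
\hline\hline
Poisson; binomial with $\ge2$ trials & No & \\
\hline
Normal & Yes & normal\\
Gamma; negative binomial & Yes & log-beta\\
Tweedie with $2<r\le3$ & Yes & has an atom\\
Other Tweedie families & No coherent one & \\
Double Poisson; double binomial & Yes & built from $1$-stable laws\\
\hline
Binary, probit link & Yes & normal\\
Binary, logit link & Yes & density \eqref{eq:bridge}\\
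Binary, complementary log-log link & Yes & log of a positive $(1/s)$-stable\\
\hline
\end{tabular}
\end{table}

\subsection{Over-Dispersion and the Test-Based Bayes Factor}

\citet{LC} handle over-dispersion through the double exponential families of
\citet{Efron}. Start from a steep exponential family
$p(y\mid\vartheta)=p_0(y)e^{\vartheta y-b(\vartheta)}$, where $\vartheta$ ranges over
the interior $\Theta$ of the natural parameter space. Let $\Omega=b'(\Theta)$ be the
mean space and $V$ the variance function, and put
$b^*(y)=\sup_\vartheta\{\vartheta y-b(\vartheta)\}$. The double exponential density
is proportional to
$p(y\mid\vartheta)^\lambda\{\sup_{\vartheta'}p(y\mid\vartheta')\}^{1-\lambda}$. With
its exact normalizing constant it has the form \eqref{eq:family}, where
\[
c_\lambda=p_0e^{(1-\lambda)b^*},\qquad\theta=\lambda\vartheta,\qquad
\Theta_\lambda=\lambda\Theta .
\]

\begin{theorem}\label{th:double}
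Suppose that
\begin{equation}\label{eq:V}
1/V(y)=\int e^{sy}\nu(ds),\qquad y\in\Omega,
\end{equation}
for a positive measure $\nu$. Then the double exponential family has an exact
$g$-prior for every $g>0$ and every $(\theta_0,\lambda_0)$. If the response has a
positive Lebesgue density on $\Omega$, then \eqref{eq:V} is also necessary for this.
\end{theorem}

Condition \eqref{eq:V} holds when $1/V(y)$ is $1$, $y^{-r}$ with $r\ge1$,
$y^{-1}+(N-y)^{-1}$ or $y^{-1}-(y+N)^{-1}$. These are the normal, Poisson and power
variance, binomial, and negative binomial families. It fails for the hyperbolic
secant family, where $1/V(y)=1/(1+y^2)$ is not convex.

Taking $\lambda=1$ gives priors for the ordinary GLM. They are not matched, but they
keep two other properties of Zellner's prior.

\begin{corollary}\label{co:tbf}
Assume \eqref{eq:V} and known dispersion. In a one-way layout with canonical
parameters $\vartheta_1,\dots,\vartheta_d$, let $z$ be the deviance statistic
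against the point null $\vartheta_1=\dots=\vartheta_d=\vartheta^\circ$. For every
$g>0$ there is a proper prior, not depending on the responses, such that for all data
\[
\BF=C\,(1+g)^{-d/2}\exp\Big\{\frac{g\,z}{2(1+g)}\Big\}.
\]
The constant $C$ does not depend on the responses, and tends to one as the group
sizes grow with $g$ fixed. Whenever the maximum likelihood estimate
$\hat\vartheta_j$ exists,
\[
\E(\vartheta_j\mid\y)=\vartheta^\circ+\frac{g}{1+g}(\hat\vartheta_j-\vartheta^\circ).
\]
\end{corollary}

Both results are proved in Appendix \ref{pf:double}. Apart from $C$, the first
formula is the test-based Bayes factor studied by \citet{Held}, and the second is
the shrinkage rule of \citet{Copas}. They are usually derived as large sample
approximations. Here they hold at every sample size and at any distance from the
null. By comparison, conjugate priors give linear shrinkage of the mean parameter
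\citep{DY}. Mixture representations of the normalized maximum likelihood, which
corresponds to $g=\infty$, were studied by \citet{BRW}.

\section{Binary Regression}\label{sec:binary}

Now let $P(Y_i=1)=F(\eta_i)$, where $F$ is a continuous and strictly increasing
distribution function. Theorem \ref{th:known} does not apply, and a mixture of
Bernoulli distributions is again Bernoulli.

\subsection{Normal $g$-Priors}

The local information prior of \citet{LC} is not defined for a saturated binary
model, since the maximum likelihood estimate does not exist. The prior of
\citet{SBH} is defined. It is flat in $\alpha$, and
$\boldsymbol\beta_\MM\mid g\sim\N(\mathbf0,gc(\X_\MM^{cT}\X_\MM^c)^{-1})$ for a
constant $c$. One might hope to achieve matching by a suitable choice of the prior
on $g$ and of the constant in the flat prior. This cannot be done.

\begin{theorem}\label{th:normal}
In logistic regression with $n=p_\MM+1$, take the prior just described, with any
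proper distribution for $g$ on $(0,\infty)$, which may depend on $n$. Give the null
model a flat prior. Let $\BF_j$ be the Bayes factor for a sample with $j$ successes,
$0<j<n$, and suppose that these values are finite. Then
\[
1<\BF_1<\BF_2<\dots<\BF_{\lfloor n/2\rfloor}.
\]
In particular, the Bayes factor is not constant when $p_\MM\ge3$.
\end{theorem}

The proof, in Appendix \ref{pf:normal}, uses a maximum principle. The theorem
applies to all the proper mixing distributions catalogued by Li and Clyde.

\subsection{The Prior Determined by the Link}

If the null model has only an intercept, the analogue of \eqref{eq:exact} constrains
only the mean of $F(\eta_i)$, and has many solutions. \citet{Bayarri} allow the null
model to contain adjustment covariates, and one such covariate removes the
ambiguity. Let the null linear predictor be $a_0+a_1u_i$, with
$(a_0,a_1)\sim\pi_0$. For the saturated model consider priors of the form
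\begin{equation}\label{eq:additive}
\eta_i=\alpha_0+\alpha_1u_i+\xi_i,\qquad\xi_i\stackrel{\rm iid}{\sim}G,\qquad
(\alpha_0,\alpha_1,G)\sim\Lambda .
\end{equation}
Here $\pi_0$ and $\Lambda$ are possibly improper measures that do not depend on the
design. Zellner's prior has this form, with normal $G$.

\begin{theorem}\label{th:link}
Suppose that $\pi_0$ has a Lebesgue density and gives a finite marginal likelihood
to at least one data set. The prior \eqref{eq:additive} is matched for all $n$ and
all $u_1,\dots,u_n$ if and only if the following two conditions hold, after a
constant depending on $G$ is moved from the $\xi_i$ to $\alpha_0$.
\begin{enumerate}
\item[(i)] For almost every $G$ there is a $g\ge0$ such that
\begin{equation}\label{eq:link}
\int F(t+\xi)\,G(d\xi)=F\big(t/\sqrt{1+g}\big)\quad\text{for all }t.
\end{equation}
\item[(ii)] The vector $(\alpha_0,\alpha_1)/\sqrt{1+g}$ has distribution $\pi_0$.
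\end{enumerate}
Equation \eqref{eq:link} has a solution for every $g>0$ if and only if $F$ is
self-decomposable, and the solution is then unique.
\end{theorem}

See Appendix \ref{pf:link}. Equation \eqref{eq:link} defines the bridge
distributions of \citet{WL}. Write $s=\sqrt{1+g}$. For the probit link,
$G=\N(0,g)$. For the complementary log-log link, $e^\xi$ is positive stable with
index $1/s$. For the logit link, $G$ has characteristic function
$s\sinh(\pi t)/\sinh(\pi st)$ and density
\begin{equation}\label{eq:bridge}
h_g(\xi)=\frac1{2\pi}\,\frac{\sin(\pi/s)}{\cosh(\xi/s)+\cos(\pi/s)} .
\end{equation}
Condition (ii) identifies the parameters that the two models share. They are the
population-averaged coefficients, which are smaller than the conditional ones by the
factor $s$.

\section{Desiderata in Logistic Regression}\label{sec:desiderata}

It remains to check that matching is compatible with the other criteria. Return to
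the null model with an intercept only. Let its prior $\pi_0$ be a bounded, positive
and continuous probability density, such as the Jeffreys prior. Let $\pi$ be a fixed
probability distribution on $[g_0,\infty)$, where $g_0>0$. The matched prior for $d$
linear predictors has density
\[
q_d(\eta_1,\dots,\eta_d)=
\iint\prod_{i=1}^dh_g\big(\eta_i-\sqrt{1+g}\,a\big)\,\pi_0(a)\,da\,\pi(dg).
\]
For a non-null model, let $\X$ be the $n\times d$ design matrix, including the
intercept and of full column rank. Let $\gam$ be its coefficient vector, and let
$\X_S$ consist of the rows with indices in $S$. Define
\begin{equation}\label{eq:prior}
p(\gam\mid\MM)=\frac1{\det(\X^T\X)}\sum_{|S|=d}|\det\X_S|^3\,q_d(\X_S\gam).
\end{equation}
To draw from \eqref{eq:prior}, choose $S$ with probability proportional to
$(\det\X_S)^2$, draw the linear predictors of those rows from $q_d$, and solve for
$\gam$. Specifying a prior through $d$ linear predictors follows \citet{BCJ}, and
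averaging over minimal training samples follows \citet{BP}.

\begin{theorem}\label{th:logit}
In logistic regression, the prior \eqref{eq:prior} has the following properties.
\begin{enumerate}
\item[(a)] It is proper. Marginal likelihoods are positive and finite for all data,
including separated data.
\item[(b)] The induced prior on $\X\gam$ depends only on the column space of $\X$.
\item[(c)] If $\X$ has rank $n$, the Bayes factor against the null model is one for
all data.
\item[(d)] Suppose that the full design $\X_{\rm full}$ has a fixed number of
columns and bounded rows, and that the smallest eigenvalue of
$\X_{\rm full}^T\X_{\rm full}/n$ is bounded away from zero. Under any fixed true
coefficient vector, the posterior probability of the true model tends to one, for
fixed positive prior model probabilities.
\item[(e)] If in addition the empirical distribution of the rows converges weakly,
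then \eqref{eq:prior} converges in total variation to a proper prior.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{pf:logit}. These properties are the basic criterion,
measurement invariance, null predictive matching, model selection consistency and
intrinsic consistency. Information consistency imposes no condition, because the
likelihood ratio is at most $2^n$. By (b), the prior on the linear predictor is also
defined for rank deficient designs.

\section{Conclusion}\label{sec:conclusion}

Whether predictive matching determines a prior for a GLM depends on the response. In
Poisson and grouped binomial regression the criterion cannot be met. In gamma,
inverse Gaussian and negative binomial regression, it determines coherent priors on
saturated models up to the distribution of $g$. It does the same for additive priors
in binary regression with the usual links and an adjustment covariate. Among these
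examples the effects are normally distributed only for the probit link.

The criterion leaves two choices open. It does not restrict the distribution of $g$,
so the mixing distributions of \citet{LC} remain available. It also does not
determine the prior when $n>p_\MM+1$, and \eqref{eq:prior} is only one possible
extension. We have verified the consistency criteria only for logistic regression.
We do not have closed form marginal likelihoods for general designs, and we have not
compared these priors with existing ones numerically.

\appendix
\section{Proofs}

Throughout, a Laplace transform is a function $y\mapsto\int e^{sy}H(ds)$ with $H$ a
positive measure. It is log-convex. If it is finite almost everywhere on an open
convex set, in one or several variables, then it is finite and continuous on that
set, and its values there determine $H$. We write
$P_{G,\lambda}=\int P_{\theta,\lambda}G(d\theta)$.

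\subsection{Proofs of Theorem \ref{th:known} and Proposition \ref{pr:laplace}}
\label{pf:known}

\begin{proof}[Proof of Theorem \ref{th:known}]
The factors $c_\lambda(y_i)$ cancel, so $\BF(\y)=A(\y)/A_0(\sum_iy_i)$, where
\[
A(\y)=\int e^{\sum_i\{\theta_iy_i-K_\lambda(\theta_i)\}}d\Pi_n,\qquad
A_0(t)=\int e^{\theta_0t-nK_\lambda(\theta_0)}d\pi_0 .
\]
Fix $i\ne j$. Put $\y^0=(y,\dots,y)$ and
$\y^\pm=\y^0\pm\delta(\mathbf e_i-\mathbf e_j)$, with $\delta=1$ in the discrete case
and $\delta>0$ small in the continuous case. The Bayes factor takes the same finite
value at these three points. In the continuous case this uses the continuity of $A$
and $A_0$ near $\y^0$. The three points also have the same sum, so
\[
0=A(\y^+)+A(\y^-)-2A(\y^0)
=\int4\sinh^2\Big\{\frac{\delta(\theta_i-\theta_j)}2\Big\}
e^{\sum_l\{\theta_ly-K_\lambda(\theta_l)\}}d\Pi_n .
\]
Hence $\theta_i=\theta_j$ almost everywhere.
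\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:laplace}]
Write \eqref{eq:exact} in terms of densities and divide by
$c_\lambda(y)\exp\{\theta_0y-K_{\lambda_0}(\theta_0)\}$. This gives \eqref{eq:R}, with
the stated relation between $G$ and $H$. Conversely, if \eqref{eq:R} holds, the
positive measure $G$ defined by that relation satisfies \eqref{eq:exact}. Integration
over $y$ shows that it has mass one. Uniqueness follows from the uniqueness of Laplace
transforms.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{pf:main}

\begin{proof}[Proof of (a)]
A prior of the stated form is coherent. Given $(\lambda,G)$, the responses are
independent with distribution $P_{\theta_0,\lambda_0}$, so it is matched.

For the converse, we first extend de~Finetti's representation to the possibly
improper measures $\Pi_n$. Choose $\varphi:\YY^k\to(0,1]$ with
$\int\varphi\,m_0<\infty$, and set
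\[
\psi(\lambda,\theta_{1:k})=\E\{\varphi(Y_1,\dots,Y_k)\mid\lambda,\theta_{1:k}\}\in(0,1].
\]
Matching gives $\int\psi\,d\Pi_k<\infty$. The finite measures $\psi\Pi_n$, $n\ge k$, are
consistent, so they extend to a finite measure $\tilde\Pi$ on sequences
$(\lambda,\theta_1,\theta_2,\dots)$. The measure $\Pi=\tilde\Pi/\psi$ has marginals
$\Pi_n$. For $n\ge k$ these are $\sigma$-finite and symmetric, so $\Pi$ is invariant
under finite permutations of the $\theta_i$.

Under $\tilde\Pi$, the sequence $(\theta_i)_{i>k}$ is exchangeable given
$(\lambda,\theta_{1:k})$. By de~Finetti's theorem its empirical distribution has a limit
$G$, and its terms are independent draws from $G$ given $(\lambda,\theta_{1:k},G)$. Let
$\bar\psi(\lambda,G)=\int\psi(\lambda,\cdot)\,dG^k>0$, and let $\Lambda$ be the
distribution of $(\lambda,G)$ under $\tilde\Pi/\bar\psi$. For $n\ge k$ and any
measurable $a\ge0$,
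\begin{align*}
\int a(\lambda,\theta_{1:n})\,d\Pi
&=\int a(\lambda,\theta_{1:n})\,
  \frac{\psi(\lambda,\theta_{n+1:n+k})}{\bar\psi(\lambda,G)}\,d\Pi\\
&=\int a(\lambda,\theta_{k+1:k+n})\,
  \frac{\psi(\lambda,\theta_{1:k})}{\bar\psi(\lambda,G)}\,d\Pi
=\iint a(\lambda,\cdot)\,dG^n\,d\Lambda .
\end{align*}
The first and last steps use conditional independence. The middle step uses a finite
permutation, which does not change $G$. Thus $\Pi_n$ is the $\Lambda$-mixture of the
measures $\delta_\lambda\times G^n$.

Next, let $\Lambda'$ and $\pi_0'$ be the images of $\Lambda$ and $\pi_0$ under the maps
$(\lambda,G)\mapsto P_{G,\lambda}$ and
$(\theta_0,\lambda_0)\mapsto P_{\theta_0,\lambda_0}$. Write
$w(P)=\int\varphi\,dP^k\in(0,1]$. Matching at sample size $k+n$ gives
\[
\int P^n\,w(P)\,\Lambda'(dP)=\int P^n\,w(P)\,\pi_0'(dP)\qquad\text{for all }n\ge0.
\]
The measures $w\Lambda'$ and $w\pi_0'$ are finite, so they are equal by the uniqueness
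part of de~Finetti's theorem. Dividing by $w$ gives $\Lambda'=\pi_0'$.

The null family is $\sigma$-compact, hence Borel, and it is identifiable. Therefore
almost every $P_{G,\lambda}$ equals $P_{\theta_0,\lambda_0}$ for a unique
$(\theta_0,\lambda_0)$, and this pair has distribution $\pi_0$. If exact $g$-priors are
unique, then $G$ is a function of $(\theta_0,\lambda_0)$ and $g=\lambda/\lambda_0-1$.
The measure $\pi_0$ is $\sigma$-finite because $w\pi_0'$ is finite. Disintegrating
$\Lambda$ over $\pi_0$ gives \eqref{eq:hier}.
\end{proof}

\begin{proof}[Proof of (b)]
Metrize weak convergence on $\R$ by $D(P,Q)=\sum_{j\ge1}2^{-j}|\int\varphi_j\,d(P-Q)|$,
for suitable continuous functions with $|\varphi_j|\le1$. Let $\hat P_n$ be the
empirical distribution of the responses. By conditional independence, under either
model,
\[
\E\,D\Big(\hat P_n,\ \frac1n\sum_{i=1}^nP_{\theta_i,\lambda}\Big)\le n^{-1/2}.
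\]
Pass to a subsequence along which the empirical distribution of the parameters
converges in distribution. Measures of the form $G\times\delta_\lambda$ make up a closed
set, so the limit has this form. Mixing over the parameters is weakly continuous.
Hence, under $m$, $\hat P_n$ converges in distribution to $P_{G,\lambda}$.

For a compact set $T\subset\TT$, let
$\mathcal P_T=\{P_{\theta_0,\lambda_0}:(\theta_0,\lambda_0)\in T\}$, which is compact.
The event $E_n=\{D(\hat P_n,\mathcal P_T)>\delta\}$ has probability at most
$\pi_0(T^c)+1/(\delta\sqrt n)$ under $m_0$. Also
$m(E_n)\le L\,m_0(E_n)+m(\BF>L)$ for every $L>0$. By the portmanteau theorem,
\[
\Pr\{D(P_{G,\lambda},\mathcal P_T)>\delta\}\le L\,\pi_0(T^c)+\limsup_n m(\BF>L).
\]
Let $\delta\downarrow0$, then $T\uparrow\TT$, and then $L\to\infty$. It follows that
$P_{G,\lambda}$ belongs to the null family almost surely.
\end{proof}

\subsection{Proof of Theorem \ref{th:power}}\label{pf:power}

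\begin{proof}
For the Tweedie families, uniqueness follows from Proposition \ref{pr:laplace}.

\emph{Normal, gamma and negative binomial families.} In the first two cases $R(y)$ is
$e^{g\lambda_0y^2/2}$ and $y^{-g\lambda_0}$, respectively. Neither is log-convex when
$g<0$. For $g>0$, part (a) is \eqref{eq:conv}. If $W_\lambda$ is a standard gamma
variable with shape $\lambda$, independent of $B$, then $BW_\lambda$ has the
distribution of $W_{\lambda_0}$. Under \eqref{eq:beta}, the response
$\mu W_\lambda/\lambda$ is therefore distributed as $\mu_0W_{\lambda_0}/\lambda_0$.

A negative binomial variable is a Poisson variable whose mean has the corresponding
gamma distribution. A Poisson mixture determines its mixing distribution through its
generating function. Hence \eqref{eq:exact} has the same solutions for the two
families.

In the remaining cases let $a=(r-2)/(r-1)$. Then
$K_\lambda(\theta)=\pm C\lambda^{1-a}|\theta|^a$ for a constant $C>0$
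\citep[Chapter 4]{Jorgensen}. The tail expansions of stable densities used below are
in \citet[Chapter 2]{Zolotarev}.

\emph{The case $r<0$.} Here $1<a<2$, and $c_\lambda$ is the density of a spectrally
negative $a$-stable law with mean zero. Its scale is strictly monotone in $\lambda$. It
is positive and continuous, and is asymptotic to a multiple of $|y|^{-1-a}$ as
$y\to-\infty$. Thus $R$ has a finite limit at $-\infty$. If \eqref{eq:R} holds, then $R$
is convex, and hence nondecreasing. Both $c_\lambda$ and $Rc_\lambda=c_{\lambda_0}$ have
mean zero, so
\[
\int y\{R(y)-R(0)\}c_\lambda(y)\,dy=0 .
\]
The integrand is nonnegative. Hence $R$ is constant and $g=0$.

\emph{The case $1<r<2$.} Put $k=-a>0$. With respect to Lebesgue measure plus a unit
mass at zero,
\[
c_\lambda(0)=1,\qquad
c_\lambda(y)=\sum_{j\ge1}\frac{(C\lambda^{1+k})^jy^{jk-1}}{j!\,\Gamma(jk)}\quad(y>0).
\]
So $R(0)=1$ and $R(0+)=(1+g)^{-1-k}$. If \eqref{eq:R} holds, it holds at the atom $y=0$
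and at every $y>0$. Dominated convergence, with the bound $e^{sy}\le1+e^s$ for
$0\le y\le1$, gives $R(0+)=R(0)$. Hence $g=0$.

\emph{The case $r>2$: necessity.} Now $0<a<1$ and $\Theta_\lambda=(-\infty,0)$. Let
$f_a$ be the positive stable density with $\int e^{-tx}f_a(x)\,dx=e^{-t^a}$. Then
$c_\lambda(y)=f_a(y/\tau)/\tau$ with $\tau=(C\lambda^{1-a})^{1/a}$. Consequently
\[
R(y)=\rho f_a(\rho x)/f_a(x),\qquad x=y/\tau,\qquad\rho=(1+g)^{(1-a)/a}.
\]
The convergent series
\[
f_a(x)=\frac1\pi\sum_{j\ge1}(-1)^{j+1}\frac{\Gamma(ja+1)}{j!}\sin(\pi ja)\,x^{-ja-1}
\]
shows that, as $x\to\infty$,
\begin{equation}\label{eq:tail}
R(y)=\rho^{-a}\Big\{1+\frac{\Gamma(2a+1)}{\Gamma(a+1)}\cos(\pi a)\,
(1-\rho^{-a})\,x^{-a}+O(x^{-2a})\Big\}.
\end{equation}
Suppose that \eqref{eq:R} holds. Then $R$ is convex with a finite limit at infinity, so
it is nonincreasing and $R\ge\rho^{-a}$. Since $\int Rc_\lambda=1$, we get $\rho\ge1$,
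that is, $g\ge0$. If $g>0$, then \eqref{eq:tail} requires $\cos(\pi a)\ge0$. This means
$a\le1/2$, or $r\le3$.

\emph{The case $2<r\le3$: existence.} A function $f$ on $(0,\infty)$ is hyperbolically
completely monotone if, for each $u>0$, $f(uv)f(u/v)$ is a completely monotone function
of $v+1/v$. \citet{BS} proved that $f_a$ has this property when $a\le1/2$. By
\citet[Chapter 5]{Bondesson}, every positive function with this property has the form
\[
f(x)=C'x^{\beta}\exp\Big\{-b_1x-\frac{b_2}x
+\int\log\frac{t+1}{t+x}\,\nu_1(dt)+\int\log\frac{t+1}{t+1/x}\,\nu_2(dt)\Big\},
\]
where $\beta\in\R$, $b_1,b_2\ge0$, and $\nu_1,\nu_2$ are positive measures on
$(0,\infty)$ that integrate $1/(1+t)$. For large $x$ the first integral is nonpositive
and the second is $O(\log x)$. The polynomial tail of $f_a$ therefore forces $b_1=0$.
For $\rho>1$ we obtain
\begin{align*}
-\frac{d}{dx}\log\frac{f_a(\rho x)}{f_a(x)}
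=\frac{b_2(1-1/\rho)}{x^2}
&+\int\Big\{\frac1{x+t/\rho}-\frac1{x+t}\Big\}\nu_1(dt)\\
&+\int\Big\{\frac1{x+1/(\rho t)}-\frac1{x+1/t}\Big\}\nu_2(dt).
\end{align*}
Differentiation under the integrals is valid because the expressions in braces are
$O\{1/(1+t)\}$, locally uniformly in $x$. Each of them equals
$\int_0^\infty e^{-sx}(e^{-su}-e^{-sv})\,ds$ for some $0<u<v$. Hence $-(\log R)'$ is
completely monotone. Repeated differentiation of $-R'=-(\log R)'R$ shows that $R$ is
completely monotone as well.

By Bernstein's theorem, \eqref{eq:R} holds with $H$ supported on $(-\infty,0]$. This set
is contained in $\Theta_\lambda-\theta_0$, because $\theta_0<0$. Finally,
$H(\{0\})=R(\infty)=\rho^{-a}>0$, which gives the atom.
\end{proof}

\subsection{Proofs of Theorem \ref{th:double} and Corollary \ref{co:tbf}}
\label{pf:double}

For one observation, the deviance is $z=2\{b^*(Y)-\vartheta Y+b(\vartheta)\}$.
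Chernoff's inequality, applied on each side of the mean, gives
\begin{equation}\label{eq:chernoff}
P_\vartheta(z>2x)\le2e^{-x}.
\end{equation}
In particular, the normalizing constant $\E_\vartheta e^{(1-\lambda)z/2}$ of the double
exponential density is finite for every $\lambda>0$.

\begin{proof}[Proof of Theorem \ref{th:double}]
Here $R=e^{\kappa b^*}$ with $\kappa=g\lambda_0$, and $(b^*)''=1/V$ on $\Omega$. Assume
\eqref{eq:V} and fix $y_0\in\Omega$. Integrating twice gives, for $y_0+t\in\Omega$,
\[
b^*(y_0+t)-b^*(y_0)=(b^*)'(y_0)\,t+\int\frac{e^{st}-1-st}{s^2}\,e^{sy_0}\nu(ds),
\]
where the ratio is read as $t^2/2$ at $s=0$. The measure $e^{sy_0}\nu(ds)$ is finite. By
the L\'evy--Khintchine formula and its extension to exponential moments
\citep[Theorems 8.1 and 25.17]{Sato}, $\kappa$ times the right side equals
$\log\E e^{tS}$ for an infinitely divisible variable $S$. So \eqref{eq:R} holds on all
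of $\Omega$, with
\[
H(ds)=e^{\kappa b^*(y_0)-sy_0}\Pr(S\in ds).
\]
It also holds at the end points of $\Omega$, where both sides are limits of their
interior values.

It remains to locate the support of $H$. If $\sup\Theta<\infty$, the response is
unbounded above, and $\sup\Omega=\infty$ by steepness. Then
\[
\sup\operatorname{supp}H=\lim_{y\to\infty}(\log R)'(y)=\kappa\sup\Theta .
\]
The lower end is treated in the same way. Hence $H$ is supported in
$\kappa\overline\Theta$. Since $\theta_0\in\lambda_0\Theta$ and $\Theta$ is an open
interval, $\theta_0+\kappa\overline\Theta\subset\lambda\Theta$. Proposition
\ref{pr:laplace} now applies.

For necessity, $e^{\kappa b^*}$ is a Laplace transform on $\Omega$ for every
$\kappa>0$. So is $\kappa^{-1}(e^{\kappa b^*})''$, which tends pointwise to $1/V$ as
$\kappa\downarrow0$. The continuous kernel $(y,y')\mapsto1/V\{(y+y')/2\}$ is therefore
positive semidefinite. By the Bernstein--Widder theorem
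\citep[Chapter VI]{Widder}, this is equivalent to \eqref{eq:V}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:tbf}]
Put $w=g/(1+g)$. The total $t$ of a group of size $n_j$ has variance function
$n_jV(t/n_j)$, which again satisfies \eqref{eq:V}. Apply the construction above to each
total, with $\lambda=1$, $\lambda_0=1-w$ and $\theta_0=(1-w)\vartheta^\circ$, and take the
product of the resulting priors. By \eqref{eq:exact}, the marginal density of each total
is proportional to
$p(t\mid\vartheta^\circ)^{1-w}\{\sup_\vartheta p(t\mid\vartheta)\}^w$. The totals are
sufficient, so
\[
\BF=e^{wz/2}\big/\E_{\vartheta^\circ}e^{wz/2}.
\]
The denominator is a product over groups. Each factor tends to
$(1-w)^{-1/2}=(1+g)^{1/2}$, by Wilks' theorem and the uniform integrability that
\eqref{eq:chernoff} provides.

Let $b^*$ and $H$ refer to the $j$th total. The posterior distribution of
$s=\vartheta_j-(1-w)\vartheta^\circ$ is proportional to $e^{st}H(ds)$. If $t$ lies in the
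mean space, its mean is $(\log R)'(t)=w(b^*)'(t)=w\hat\vartheta_j$.
\end{proof}

\subsection{Proof of Theorem \ref{th:normal}}\label{pf:normal}

\begin{proof}
Absorb $c$ into $g$. It suffices to prove the inequalities for each fixed $g>0$ and
then integrate. Because the intercept is flat and $n=p_\MM+1$, the prior can be written
as $\eta_i=x+\sqrt g\,Z_i$, with $x$ flat and the $Z_i$ independent standard normal
variables. Let $F$ be the logistic distribution function and put
$F_g(x)=\E F(x+\sqrt gZ)$. The marginal likelihood of a sample with $j$ successes is
$\int F_g^j(1-F_g)^{n-j}dx$.

Define $U(t,x)=-\log\E\sech\{(x+\sqrt tZ)/2\}$. This function is even in $x$, strictly
increasing in $|x|$, and convex in $x$ because convolution preserves log-concavity.
Every derivative of $\sech$ is bounded by a multiple of $\sech$. Hence each
$x$-derivative of $U$ of positive order is bounded, uniformly in $(t,x)$.

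The heat equation gives $U_t=(U_{xx}-U_x^2)/2$. Therefore $W=U_{xxx}$ satisfies
\[
W_t=\tfrac12W_{xx}-U_xW_x-3U_{xx}W .
\]
We have $W(t,0)=0$ by symmetry. We also have $W(0,x)\le0$ for $x\ge0$, since
$U_{xx}(0,x)=\frac14\sech^2(x/2)$. The maximum principle for bounded solutions of
parabolic equations with bounded coefficients gives $W(t,x)\le0$ for all $t,x\ge0$.
Thus $U_{xx}$ is nonincreasing in $|x|$. Sign conditions of this kind on a third
derivative are familiar from the GHS inequality \citep{EN}.

From $F(x)=\frac12e^{x/2}\sech(x/2)$ and a shift of the normal mean,
\[
F_g(x)=\tfrac12\exp\{x/2+g/8-U(g,x+g/2)\}.
\]
Since $1-F_g(x)=F_g(-x)$, it follows that
\[
\ell(x):=\log\frac{F_g(x)}{1-F_g(x)}=x-U(g,x+g/2)+U(g,x-g/2).
\]
The function $\ell$ is odd, and $\ell'>0$ because $F_g'>0$. For $x\ge0$ we have
$|x-g/2|\le x+g/2$, so $\ell''(x)\ge0$. Moreover $\ell'(0)=1-2U_x(g,g/2)<1$, while
$\ell'(x)\to1$ as $x\to\infty$ because $U_x$ is bounded and monotone. Consequently
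$v=(\ell^{-1})'$ is even, continuous, at least one, nonincreasing on $(0,\infty)$, and
not constant.

Substitute $u=\ell(x)$ in the marginal likelihood and symmetrize in $u$. This gives
\[
\BF_j=\int_0^\infty v(u)\,\omega_j(u)\,du,\qquad
\omega_j(u)\propto\frac{\cosh\{(n/2-j)u\}}{\cosh^n(u/2)},
\]
where $\omega_j$ is a probability density on $(0,\infty)$. Hence $\BF_j>1$. If
$j+1\le n/2$, the ratio $\omega_j/\omega_{j+1}$ is strictly increasing. Its covariance
with $v$ under $\omega_{j+1}$ is then strictly negative, and this covariance equals
$\BF_j-\BF_{j+1}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:link}}\label{pf:link}

\begin{proof}
Given $(\alpha_0,\alpha_1,G)$, the responses are independent with success probabilities
$Q(u_i)$, where
\[
Q(u)=\int F(\alpha_0+\alpha_1u+\xi)\,G(d\xi).
\]
Under the null model the same holds with $Q(u)=F(a_0+a_1u)$. In both cases $Q$ is
continuous, with values in $(0,1)$. Conditions (i) and (ii) give $Q$ the same
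distribution under both models, so they imply matching.

Conversely, assume matching. Fix a data set with finite marginal likelihood, and let
$L(Q)>0$ be its likelihood. Let $D$ be a countable dense subset of $\R$ that contains
its covariate values. Weight the two distributions of $(Q(u))_{u\in D}$ by $L$. This
gives two finite measures on the compact space $[0,1]^D$. Appending successes at
arbitrary points of $D$ to the data set shows that they have the same mixed moments.
They are equal by the Stone--Weierstrass theorem, and after division by $L$ so are the
two distributions of $Q$.

Thus, $\Lambda$-almost everywhere, $Q(u)=F(a_0+a_1u)$ for all $u$, where $(a_0,a_1)$ has
distribution $\pi_0$. Since $a_1\ne0$ almost everywhere, $\alpha_1$ is nonzero and has
the sign of $a_1$. Put $s=\alpha_1/a_1$ and $c=sa_0-\alpha_0$. Then
$\int F(t+\xi)\,G(d\xi)=F\{(t+c)/s\}$ for all $t$. Replace $\xi_i$ by $\xi_i-c$ and
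$\alpha_0$ by $\alpha_0+c$. Now $(a_0,a_1)=(\alpha_0,\alpha_1)/s$, and
\begin{equation}\label{eq:sd}
\varepsilon-\xi\stackrel{d}{=}s\,\varepsilon,\qquad
\text{with }\varepsilon\sim F\text{ and }\xi\sim G\text{ independent}.
\end{equation}

Let $M(l)=\max_x\{F(x+l)-F(x)\}$, which is strictly increasing in $l>0$. Adding an
independent variable cannot increase the largest probability of an interval of given
length. So \eqref{eq:sd} gives $M(1/s)\le M(1)$, and $s\ge1$. This proves (i) and (ii)
with $g=s^2-1$.

Solvability of \eqref{eq:sd} for every $s>1$ is the definition of
self-decomposability. A self-decomposable law is infinitely divisible
\citep[Section 15]{Sato}, so its characteristic function has no zeros. Equation
\eqref{eq:sd} then determines the characteristic function of $\xi$.
\end{proof}

\subsection{Proof of Theorem \ref{th:logit}}\label{pf:logit}

\begin{proof}
By the Cauchy--Binet formula, the weights $(\det\X_S)^2/\det(\X^T\X)$ sum to one. Thus
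\eqref{eq:prior} is a mixture of the probability densities
$|\det\X_S|\,q_d(\X_S\gam)$. The likelihood lies in $(0,1)$, which gives (a).

Replacing $\X$ by $\X\mathbf A$, with $\mathbf A$ invertible, changes neither the weights
nor the matrices $\X\X_S^{-1}$. This gives (b).

If $d=n$, then $\X\gam$ has density $q_n$. By \eqref{eq:link}, given $(a,g)$ the
responses are independent with success probability $F(a)$, where $a\sim\pi_0$. This
gives (c).

For (d), note that $h_g\le\tan\{\pi/(2\sqrt{1+g_0})\}/(2\pi)$ for $g\ge g_0$. Hence $q_d$
is bounded, continuous and positive. The rows are bounded, so \eqref{eq:prior} is
bounded uniformly in $n$. There are at most $n^d$ sets $S$, and H\"older's inequality
gives
\[
\frac{\sum_S|\det\X_S|^3}{\det(\X^T\X)}\ge\det(\X^T\X/n)^{1/2}.
\]
So \eqref{eq:prior} is also bounded away from zero on compact sets, uniformly in $n$.
The null prior $\pi_0$ has both properties by assumption.

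Regard every model as a subspace of the full model. Let $\gam^*$ be the true parameter
and $L$ the likelihood. The score at $\gam^*$ has norm $\sqrt n\,T_n$ with $T_n=O_P(1)$.
There are constants $c_1,c_2>0$ such that the eigenvalues of the negative Hessian of
$\log L$ are at most $2c_2n$ everywhere, and at least $2c_1n$ within distance one of
$\gam^*$. By Taylor's theorem and concavity, with $\Delta=\|\gam-\gam^*\|$,
\[
-T_n\sqrt n\,\Delta-c_2n\Delta^2\ \le\ \log\frac{L(\gam)}{L(\gam^*)}\ \le\
T_n\sqrt n\,\Delta-c_1n\min(\Delta^2,\Delta).
\]
Let $d^*$ be the dimension of the true model. Integrating the lower bound over
$\Delta\le n^{-1/2}$ shows that its marginal likelihood is at least a constant times
$L(\gam^*)\,n^{-d^*/2}e^{-T_n}$. By the upper bound, a model of dimension $d>d^*$ that
contains $\gam^*$ has marginal likelihood $L(\gam^*)\,O_P(n^{-d/2})$. On a model that
does not contain $\gam^*$, $\Delta$ is bounded away from zero. With probability tending
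to one, its marginal likelihood is then at most $L(\gam^*)e^{-c_3n}$ for some $c_3>0$.
There are finitely many models, so (d) follows.

For (e), multiply the numerator and denominator of \eqref{eq:prior} by $d!/n^d$. As
$q_d$ is symmetric, both become integrals of continuous functions against the $d$-fold
product of the empirical distribution of the rows, which is supported in a fixed
compact set. Let $\mathbf Z$ be a $d\times d$ matrix whose rows are independent draws
from the limiting distribution. Then
\[
p(\gam\mid\MM)\longrightarrow
\frac{\E\{|\det\mathbf Z|^3\,q_d(\mathbf Z\gam)\}}{\E(\det\mathbf Z)^2}
\]
pointwise, and the denominator is positive by the eigenvalue condition. The limit
integrates to one, so Scheff\'e's lemma gives convergence in total variation.
\end{proof}

\end{document}
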